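\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Provable Limits of Hierarchical Imitation Learning\\ with Three Options}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical imitation learning, an options-type policy is estimated from an unsegmented sequence of states and actions. Zhang and Paschalidis proved that EM recovers the expert if the population update is a contraction and the initial estimate is close to the true parameter. We determine the price of removing either hypothesis. For identifiable tabular experts with three options, three actions and rational probabilities, the worst-case sample complexity at accuracy $\Delta\to0$ is $(1/\Delta)^{2^{\Theta(|\cS|)}}$, where $\cS$ is the state space. The lower bound applies to every algorithm, in environments that mix in constant time. We also construct an expert that EM learns from polynomially many samples given a warm start. Without one, doubly exponentially many samples are needed to tell it from another identifiable expert at constant distance. Both examples come from a universality theorem, which encodes polynomial systems in the wiring of the environment. The same theorem shows that deciding whether a tabular expert is identifiable is $\forall\R$-complete.
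\end{abstract}

\section{Introduction}

The \emph{options} framework \cite{sutton} describes an agent that runs a low level procedure until it terminates, and then asks a high level policy for the next one. \emph{Hierarchical Imitation Learning} (HIL) seeks to recover these components from a demonstration that records neither the options nor their terminations. The usual method is the Expectation-Maximization (EM) algorithm or one of its variants \cite{daniel,fox,giammarino}.

Zhang and Paschalidis \cite{zp} gave the first performance guarantee for this method: with a long enough demonstration, EM reaches any prescribed ball around the true parameter. Besides regularity conditions, their theorem has two hypotheses. First, the population EM update must contract towards the true parameter, which they obtain from a condition $\kappa<1$ that they describe as hard to verify. Second, EM must be initialized in the region of contraction. The required length of the demonstration is not quantified.

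It is natural to hope that both hypotheses can be replaced by \emph{identifiability}, the necessary condition that the law of the demonstration determines the expert. Experience with mixture models suggests a moderate price, since there the rates deteriorate with the number of latent classes. With three options and rapid mixing, one might expect a sample complexity polynomial in the number of states.

In this paper, we show that the price is doubly exponential. The cause is a feature of the options framework: a new option is drawn without reference to the one that has just terminated. With three options, this imposes one cubic equation on the option transition matrix of each state. The environment couples these equations, and it can couple them so that they express arbitrary polynomial relations.

\subsection{Related work}

The analysis in \cite{zp} follows the population approach to EM of \cite{balakrishnan}. Without contraction, EM and the underlying estimation problem can both be slow. For finite mixtures, the local minimax exponent grows linearly with the number of excess components \cite{heinrich}, and EM can converge sublinearly \cite{dwivedi}. For Hidden Markov Models (HMMs), sharp bounds are known for two hidden states \cite{abraham}. For Gaussian emissions, the separation exponents are linear in the number of nearby hidden states \cite{pham}. For partially observed decision processes, \cite{zhangamin} gives a lower bound that is singly exponential in the number of hidden states. In our examples there are three latent classes, and the exponent itself is exponential in the number of \emph{observed} states.

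Polynomial upper bounds for HMMs hold under rank conditions \cite{hsu}. Without such conditions, real algebraic geometry gives bounds polynomial in $1/\Delta$, of a degree that depends on the model \cite{belkin}. Our upper bound uses this idea with the effective estimate of \cite{jpt}. It also uses the fact that $L_2$ distances between probabilistic automata can be computed from a small linear system \cite{cortes}.

Universality theorems originate with Mn\"ev \cite{mnev}. Related encodings are known for nonnegative matrix factorization \cite{shitov} and Gaussian conditional independence \cite{boege}. Identifiability at a given parameter is $\forall\R$-hard for linear causal models \cite{dorfler}. The closest result is that of Zubia and Jansen \cite{zubia}. They prove $\forall\R$-completeness for HMM families in which entries can be fixed or tied together, and coNP-hardness for masked families. In our setting, no entry of the policy is fixed, tied or zero.

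Two ingredients of our construction are classical. Equivalent minimal HMMs are related by a change of basis \cite{ito}, and repeated squaring produces doubly exponentially small numbers (see \cite[Example~13]{jpt}). What is new is the way the options constraint makes changes of basis carry out arithmetic.

\subsection{Our contributions}

We prove a universality theorem for tabular HIL with three options (Theorem~\ref{thm:univ}). It holds for the standard options framework, and for the options with failure framework of \cite{zp} with any failure probability.

We then draw consequences for the guarantee of \cite{zp}. Without contraction, the best possible rate over a family of identifiable experts can be $T^{-2^{-\Omega(|\cS|)}}$. Population EM can then stall for doubly exponentially many iterations, even from a random warm start (Theorem~\ref{thm:slow}). With contraction, a warm start can reduce the required number of samples from doubly exponential to polynomial (Theorem~\ref{thm:warm}). A general upper bound shows that both sample size lower bounds are tight up to the constant in the top exponent (Theorem~\ref{thm:upper}). Finally, deciding identifiability is $\forall\R$-complete (Theorem~\ref{thm:complete}).

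\section{Problem settings}

\paragraph{Notation.} Distributions are row vectors, $\one$ is the all-ones column, and $\omega$ is the uniform distribution on options. The norm $\|\cdot\|$ is the largest absolute entry of a vector or matrix. Positive constants $c$, $C$, and those hidden in $O(\cdot)$, depend only on the failure probability $\zeta$ and may change between occurrences.

\subsection{Definition of the hierarchical policy}

We use the model of \cite{zp}, with finite spaces $\cS$, $\cA$ and $\cO$ of states, actions and options. In state $S_t$, the option $O_{t-1}$ terminates with probability $\pi_b(1|S_t,O_{t-1})$. If it terminates, $O_t$ is drawn from $\pi_{hi}(\cdot|S_t)$. Otherwise $O_t=O_{t-1}$, except that with probability $\zeta$ the option is redrawn uniformly. Then $A_t\sim\pi_{lo}(\cdot|S_t,O_t)$ and $S_{t+1}\sim P(\cdot|S_t,A_t)$. The constant $\zeta\in[0,1)$ is fixed, and $\zeta=0$ gives standard options.

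A \emph{tabular} policy $\theta=(\theta_i)$ is the list of all entries of $\pi_b$, $\pi_{hi}$ and $\pi_{lo}$. The parameter space $\Theta$ consists of the policies whose entries are all at least $\rho>0$. Except in Theorem~\ref{thm:upper}, we take $\cO=\cA=\{1,2,3\}$ and $\rho=1/10$.

Let $\sigma=1-\zeta$, let $\beta_s$ be the column $\pi_b(1|s,\cdot)$, and define the row $p_s$ by $\pi_{hi}(\cdot|s)=\sigma p_s+\zeta\omega$. The transition matrix of the option in state $s$ is
\begin{equation}\label{eq:K}
K_s=\sigma G(\beta_s,p_s)+\zeta\one\omega,\qquad G(\beta,p)=\diag(\one-\beta)+\beta p.
\end{equation}
We also write $D_{s,a}=\diag(\pi_{lo}(a|s,\cdot))$ and $A_{s,a}=K_sD_{s,a}$.

\subsection{The imitation learning problem}

The environment $P$ is known to the learner. We assume it is \emph{ergodic}, meaning that the matrix $\sum_aP(s'|s,a)$ is primitive. A strictly positive policy $\theta$ then induces a unique stationary law $\bP_\theta$ on state-action sequences. Its restriction to $T$ steps is $\bP^T_\theta$, and the learner observes one draw from $\bP^T_{\theta^*}$.

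A \emph{relabeling} of a policy applies one permutation to the options in all states. Let $\dist(\theta,\theta')$ be the smallest $\|\cdot\|$-distance from $\theta$ to a relabeling of $\theta'$. We call $\theta^*$ \emph{identifiable} if every strictly positive tabular policy with law $\bP_{\theta^*}$ is a relabeling of $\theta^*$.

The \emph{sample complexity} $T^*(\theta^*,\Delta)$ is the least $T$ for which some test accepts with probability at least $3/4$ under $\theta^*$, and rejects with probability at least $3/4$ under every $\theta\in\Theta$ with $\dist(\theta,\theta^*)\geq\Delta$. This definition prevents a learner from succeeding by guessing $\theta^*$. We also state our bounds for estimators.

\paragraph{On the number of options.} Three options are the fewest for which identifiability is possible. With one option, $\pi_b$ has no effect. With two, $K_s$ depends only on the products $\beta_1p_2$ and $\beta_2p_1$. If $p_1p_2\neq0$, a small change of $p$ can be offset by rescaling $\beta$. Otherwise one entry of $\beta$ has no effect.

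\subsection{The EM algorithm}

Fix a prior $\mu$ on $O_0$. Let $Tn_{i,T}(\theta)$ be the posterior expected number of uses of table entry $i$, computed under $\theta$. As in \cite{zp}, the first termination decision is not counted. The algorithm of \cite{zp} iterates
\[
\theta^{(N+1)}\in\arg\max_{\theta'\in\Theta}\sum_in_{i,T}(\theta^{(N)})\log\theta'_i .
\]
Let $n_i(\theta)$ be the limit of $n_{i,T}(\theta)$ under $\bP_{\theta^*}$. The \emph{population} update $\bar M(\theta)$ maximizes $\bar Q(\theta'|\theta)=\sum_in_i(\theta)\log\theta'_i$ over $\Theta$. We use the divergence rate and the complete-data information,
\[
R(\theta)=\lim_{T\to\infty}\frac1T\KL(\bP^T_{\theta^*}\|\bP^T_\theta),\qquad
\langle h,h'\rangle_*=\sum_i\frac{n_i(\theta^*)}{(\theta_i^*)^2}h_ih_i'.
\]
In the environments below these limits exist, and $c\|h\|/|\cS|\leq\|h\|_*\leq C\|h\|$ (Lemma~\ref{lem:smooth}).

\section{A universal family of environments}\label{sec:construction}

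An \emph{elementary system} is a map $f:\R^m\to\R^l$ in which each component has one of the forms
\[
f_e(z)=z_j+z_i-2z_k\quad\text{(averaging)},\qquad f_e(z)=z_j-z_k^2\quad\text{(squaring)}.
\]
The indices lie in $\{0,\dots,m\}$ and may coincide, and $z_0=0$ by convention. With auxiliary variables, these forms express any system of integer polynomials without constant terms (Appendix~\ref{app:complete}). We now turn $f$ into an environment and an expert $\theta^*$.

\subsection{States and actions}

The states are the arcs of a directed multigraph. It has one vertex for each variable $z_0,\dots,z_m$ and one for each equation. The vertex $0$ of $z_0$ is the \emph{hub}. Every vertex has a designated \emph{home arc} to the hub. The home arc of the hub is a loop, called the \emph{probe}.

Suppose the current arc ends at $v$. With probability $1/2$, the next state is the home arc of $v$. Otherwise it is a uniformly random arc leaving $v$. Actions do not affect the transitions.

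At the probe, option $o$ plays action $o$ with probability $1/2$ and each other action with probability $1/4$. At all other states, every option plays uniformly.

\subsection{Terminations and the high level policy}

It remains to list the arcs and their pairs $(\beta,p)$. There are four building blocks.
\begin{enumerate}
\item A \emph{home arc} has $\beta=\one/2$ and $p=\omega$.
\item A \emph{frame} consists of six parallel arcs with $\beta=\one/2$. Their vectors $p$ are the permutations of $(3,1,1)/5$ and $(2,2,1)/5$.
\item A \emph{link} of type 3 and ratio $\alpha:\alpha'$, normalized by $\alpha+\alpha'=1$, consists of two parallel arcs:
\[
\beta=(\tfrac12,\tfrac12,\tfrac14)^\top,\ p=(\tfrac{\alpha}2,\tfrac{\alpha'}2,\tfrac12)
\qquad\text{and}\qquad
\beta=(\tfrac12,\tfrac12,\tfrac13)^\top,\ p=(\tfrac{3\alpha}4,\tfrac{3\alpha'}4,\tfrac14).
\]
Links of types 1 and 2 are obtained by renaming the options $(1,2,3)$ as $(2,3,1)$ and $(3,1,2)$, respectively.
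\item A \emph{parabola arc} has $\beta=(1,2,3)^\top/4$ and $p=(7,7,3)/17$.
\end{enumerate}
Besides the home arcs, the graph contains the following.
\begin{itemize}
\item Every vertex other than the hub receives a frame from the hub.
\item Every variable vertex other than the hub receives two links from the hub: one of type 1 and ratio $3:2$, and one of type 2 and ratio $2:1$.
\item Every equation vertex receives a link of type 3 and ratio $1:2$ from the hub. It also receives $1:1$ links of type 2 from variable $j$ and of type 3 from variable $k$.
\item An averaging vertex further receives a $1:1$ link of type 1 from variable $i$. A squaring vertex instead receives a parabola arc from the hub.
\end{itemize}
The environment is ergodic and has $|\cS|\leq1+11m+15l$. The entries of $\theta^*$ are at least $1/6$, and belong to a finite set that depends only on $\zeta$. Thus $f$ enters only through the wiring.

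\begin{theorem}[Universality]\label{thm:univ}
There is $\eps\in(0,1/2]$, depending only on $\zeta$, with the following property. For every elementary system $f$, there is a smooth map $\psi:[-\eps,\eps]^m\to\Theta$ with $\psi(0)=\theta^*$, with first and second derivatives bounded by $C$, and with $\dist(\psi(z),\psi(z'))\geq c\|z-z'\|$, such that:
\begin{enumerate}
\item (Indistinguishability) For all $z,z'\in[-\eps,\eps]^m$ and all $T$,
\[
\KL\big(\bP^T_{\psi(z)}\,\big\|\,\bP^T_{\psi(z')}\big)\leq CT\|f(z)-f(z')\|^2 .
\]
\item (Identifiability) If no other point of $\R^m$ has the same image under $f$ as $z$, then $\psi(z)$ is identifiable.
\item (Local converse) For every $\theta\in\Theta$ with $\|\theta-\theta^*\|\leq c$, there is $z\in[-\eps,\eps]^m$ with
\[
\|\theta-\psi(z)\|+\|f(z)\|\leq C|\cS|^2\sqrt{R(\theta)} .
\]
\end{enumerate}
\end{theorem}

In particular, near $\theta^*$, the policies that reproduce the expert's law are exactly the points $\psi(z)$ with $f(z)=0$. The proof is in Appendix~\ref{app:univ}.

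\begin{proof}[Proof Sketch]
A policy with the same law differs from the expert by a change of basis $M_v$ at each vertex. On an arc $s$ from $u$ to $v$, its kernel is $M_u^{-1}K_sM_v$. This kernel must again have the form (\ref{eq:K}), which gives one cubic equation per arc. The probe fixes $M_0$, and a frame confines $M_v$ to a family with three parameters. In suitable coordinates on this family, each link imposes a linear equation and each parabola arc a quadratic one. Together these equations say that $f(z)=0$.
\end{proof}

\paragraph{On the regularity of the construction.} From any state, the probe is reached in two steps with probability at least $1/4$. The mixing time is therefore bounded, and at least a quarter of the time is spent in a state where the options are well separated. Assumptions 1--3 of \cite{zp} (positivity, differentiability and stationarity) hold. We show that $n_i(\theta)\geq c/|\cS|^2$, so $\bar Q(\cdot|\theta)$ is uniformly strongly concave, which gives their Assumptions 4 and 5.1. The finite sample update is unique, as their Assumption 5.2 asks, once every state-action pair has occurred after the first step.

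\section{Performance limits}\label{sec:limits}

We remove the two hypotheses of \cite{zp} in turn, and then show that the resulting bounds are tight. The first result concerns contraction.

\begin{theorem}[The price of removing contraction]\label{thm:slow}
Let $n\geq3$ and $d=2^n+1$. There are an environment from Section~\ref{sec:construction} with $|\cS|\leq26n+131$, and a curve $\{\varphi(\tau):|\tau|\leq\eps\}$ of identifiable experts through $\theta^*=\varphi(0)$, such that:
\begin{enumerate}
\item (Samples) $T^*(\theta^*,\Delta)\geq(c/\Delta)^{2d}$ for all $\Delta\leq c$. Moreover, for every $T$ and every estimator $\hat\theta$,
\[
\sup_{|\tau|\leq\eps}\bP^T_{\varphi(\tau)}\Big(\dist(\hat\theta,\varphi(\tau))\geq c\,T^{-1/(2d)}\Big)\geq\frac14 .
\]
\item (Iterations) Let $e=\varphi'(0)/\|\varphi'(0)\|_*$. If $0<r=\|\theta^{(0)}-\theta^*\|_*\leq|\cS|^{-C}$, then population EM satisfies
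\[
\big|\langle\theta^{(N)}-\theta^{(0)},e\rangle_*\big|\leq r^{3/2}\qquad\text{for all }N\leq r^{-d/4}.
\]
\end{enumerate}
\end{theorem}

Suppose the initial error has length $r$ and a uniformly random direction. With probability $1-O(|\cS|^{-1/2})$, its component along $e$ is at least $r/|\cS|$ in absolute value. By the second part, this component is not halved in doubly exponentially many iterations, even with infinite data.

Next, we keep contraction and remove the warm start.

\begin{theorem}[The price of removing the warm start]\label{thm:warm}
There is $\Delta_0>0$, depending only on $\zeta$, such that for every $n\geq3$ there is an environment from Section~\ref{sec:construction} with $|\cS|\leq26n+C$ whose expert $\theta^*$ is identifiable and satisfies the following.
\begin{enumerate}
\item (With a warm start) There are $r\geq|\cS|^{-C}$ and $\kappa_*\leq1-|\cS|^{-C}$ such that
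\[
\|\bar M(\theta)-\theta^*\|_*\leq\kappa_*\|\theta-\theta^*\|_*\qquad\text{whenever }\|\theta-\theta^*\|_*\leq r .
\]
Let $\Delta\in(0,r]$, $q\in(0,1/2)$ and $T\geq(|\cS|/\Delta)^C\log(1/q)$. With probability at least $1-q$, EM started anywhere in this ball satisfies $\|\theta^{(N)}-\theta^*\|_*\leq\kappa_*^Nr+\Delta$ for all $N$.
\item (Without one) There is an identifiable $\theta'\in\Theta$ with
\[
\dist(\theta',\theta^*)\geq\Delta_0,\qquad\KL(\bP^T_{\theta^*}\|\bP^T_{\theta'})\leq CT\,2^{-2^{n+1}} .
\]
Hence $T^*(\theta^*,\Delta_0)\geq c\,2^{2^{n+1}}$. With fewer samples, no estimator has error below $\Delta_0/2$ with probability $3/4$ under both experts.
\end{enumerate}
\end{theorem}

The first part is the conclusion that \cite{zp} derives from $\kappa<1$, here in a weighted Euclidean norm and with polynomial bounds. By the second part, no initialization procedure can make this guarantee global with a similar sample size, whatever its running time. Both theorems are proved in Appendix~\ref{app:lower}.

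The following upper bound holds for any numbers of options and actions, and allows the transitions to depend on the actions.

\begin{theorem}[A matching upper bound]\label{thm:upper}
Consider an ergodic environment and an identifiable $\theta^*\in\Theta$. Suppose that $\rho$, $\zeta$ and the entries of $P$ and $\theta^*$ are rational with common denominator $B\geq2$. Then, for an absolute constant $C$ and all $\Delta\in(0,1]$,
\[
T^*(\theta^*,\Delta)\leq(B/\Delta)^{2^{C|\cS||\cO|(|\cO|+|\cA|)}} .
\]
With this many samples, an estimator that depends on neither $\theta^*$ nor $\Delta$ has error less than $\Delta$ with probability at least $3/4$.
\end{theorem}

For fixed rational $\zeta$, the examples in Theorems~\ref{thm:slow} and~\ref{thm:warm} have $B=O(n)$. So with three options and three actions, the worst exponent of $1/\Delta$ over rational instances is $2^{\Theta(|\cS|)}$. At a small constant accuracy, with $B$ polynomial in $|\cS|$, the worst sample complexity is $2^{2^{\Theta(|\cS|)}}$.

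Finally, replacing $\kappa<1$ by identifiability does not give a hypothesis that is easy to check. Recall that $\forall\R\supseteq\mathrm{coNP}$ is the class of problems that reduce in polynomial time to the infeasibility of a real polynomial system.

\begin{theorem}[Verifying identifiability]\label{thm:complete}
Fix a rational $\zeta\in[0,1)$. Given a rational ergodic environment with three actions and a rational $\theta^*\in\Theta$ with three options, deciding whether $\theta^*$ is identifiable is $\forall\R$-complete.
\end{theorem}

The last two theorems are proved in Appendix~\ref{app:upper}.

\paragraph{On the scope of the lower bounds.} Like the guarantee of \cite{zp}, our bounds concern recovery of the policy. The experts in a hard pair behave almost identically in the demonstration environment, but they differ when their options are reused elsewhere. For instance, let the probe directly follow a frame arc into variable $i$. Given the option before that arc, the action probabilities of $\psi(z)$ and $\theta^*$ at the probe then differ by order $|z_i|$ in some entry. The bounds are worst-case statements, and we make no claim about generic experts.

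\section{Explicit examples}\label{sec:examples}

This section gives the two systems behind the lower bounds.

\paragraph{A root of high order.} For Theorem~\ref{thm:slow}, take $m=l=n+5$. The components of $f$ are $z_{j+1}-z_j^2$ for $1\leq j\leq n+1$, followed by
\[
z_1+z_{n+1}-2z_{n+3},\qquad z_{n+4}-z_{n+3}^2,\qquad z_2+z_{n+2}-2z_{n+5},\qquad z_{n+5}+z_0-2z_{n+4}.
\]
The points where all components but the last vanish form a curve $z(\tau)$ with $z_1=\tau$. With $w=\tau^{2^n}$, the last component on this curve is
\[
\tfrac12(\tau^2+w^2)-\tfrac12(\tau+w)^2=-\tau^d .
\]
Since $d$ is odd, no other point has the same image as $z(\tau)$. For $|\tau|\leq1/2$, we have $\|z(\tau)\|=|\tau|$, and the first two derivatives of $z(\tau)$ are bounded independently of $n$. Reading off the linear parts of the components gives
\begin{equation}\label{eq:kernel}
\|v-v_1z'(0)\|\leq C\|f'(0)v\|\qquad\text{for all }v\in\R^m.
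\end{equation}

\paragraph{A simple root and a near miss.} For Theorem~\ref{thm:warm}, let $L$ be the least integer with $2^{-L}\leq\eps$. Take the components $z_{j+1}-z_j^2$ for $1\leq j\leq n$. Add a chain of $L$ halving equations, of the form $z_j+z_0-2z_k$, that leads from $z_1$ to $z_2$ through $L-1$ new variables. The last component is $z_{n+1}+z_0-2z_0$.

If all components but the last vanish, then $z_1^2=2^{-L}z_1$. This leaves the origin and one point $z^\circ$ with $\|z^\circ\|=z_1^\circ=2^{-L}$. The last component equals $0$ at the origin and $2^{-L2^n}$ at $z^\circ$. So each of these two points is the only preimage of its image. Since $L$ is a constant, the linear parts give
\begin{equation}\label{eq:injective}
\|v\|\leq C\|f'(0)v\|\qquad\text{for all }v\in\R^m.
\end{equation}

In both examples, the hub has out-degree $O(n)$ and all other vertices have bounded out-degree. This gives the bound $B=O(n)$ used above.

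\section{Conclusions}

Positivity, rapid mixing, strong concavity and identifiability together do not make tabular HIL sample efficient. Removing either the contraction or the warm start from the guarantee for EM has a doubly exponential cost in the worst case, and this order is tight. Our environments are sparse, and our construction uses exactly three options. We leave open the worst-case exponent for each fixed larger number of options, and under the one-step reachability condition of \cite[Appendix~A]{zp}.

\begin{thebibliography}{99}\small
\bibitem{abraham} K.~Abraham, E.~Gassiat and Z.~Naulet. Fundamental limits for learning hidden Markov model parameters. \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem{aam} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery problem is $\exists\R$-complete. \emph{STOC}, 2018.
\bibitem{balakrishnan} S.~Balakrishnan, M.~Wainwright and B.~Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.}, 2017.
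\bibitem{belkin} M.~Belkin and K.~Sinha. Polynomial learning of distribution families. \emph{FOCS}, 2010.
\bibitem{boege} T.~Boege. \emph{The Gaussian conditional independence inference problem}. PhD thesis, Magdeburg, 2022.
\bibitem{cortes} C.~Cortes, M.~Mohri and A.~Rastogi. $L_p$ distance and equivalence of probabilistic automata. \emph{Int. J. Found. Comput. Sci.}, 2007.
\bibitem{daniel} C.~Daniel, H.~van Hoof, J.~Peters and G.~Neumann. Probabilistic inference for determining options in reinforcement learning. \emph{Machine Learning}, 2016.
\bibitem{dlr} A.~Dempster, N.~Laird and D.~Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B}, 1977.
\bibitem{dorfler} J.~D\"orfler, B.~van der Zander, M.~Bl\"aser and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.
\bibitem{dwivedi} R.~Dwivedi, N.~Ho, K.~Khamaru, M.~Wainwright, M.~Jordan and B.~Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.}, 2020.
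\bibitem{fox} R.~Fox, S.~Krishnan, I.~Stoica and K.~Goldberg. Multi-level discovery of deep options. arXiv:1703.08294, 2017.
\bibitem{giammarino} V.~Giammarino and I.~Paschalidis. Online Baum-Welch algorithm for hierarchical imitation learning. arXiv:2103.12197, 2021.
\bibitem{han} G.~Han and B.~Marcus. Analyticity of entropy rate of hidden Markov chains. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{heinrich} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 2018.
\bibitem{hsu} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem{ito} H.~Ito, S.~Amari and K.~Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Trans. Inf. Theory}, 1992.
\bibitem{jpt} G.~Jeronimo, D.~Perrucci and E.~Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. \emph{SIAM J. Optim.}, 2013. arXiv:1112.0544.
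\bibitem{marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 1996.
\bibitem{mnev} N.~Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. \emph{Lecture Notes in Math.} 1346, 1988.
\bibitem{pham} T.~Pham, D.~Le, A.~Rinaldo and N.~Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.
\bibitem{shitov} Y.~Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.
\bibitem{sutton} R.~Sutton, D.~Precup and S.~Singh. Between MDPs and semi-MDPs: a framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence}, 1999.
\bibitem{zhangamin} J.~Zhang, S.~Amin, J.~Zhang and P.~Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.
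\bibitem{zp} Z.~Zhang and I.~Paschalidis. Provable hierarchical imitation learning via EM. \emph{AISTATS}, 2021. arXiv:2010.03133.
\bibitem{zubia} M.~Zubia and N.~Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.
\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization.} Appendix~\ref{app:univ} proves the universality theorem, and Appendix~\ref{app:lower} derives the lower bounds from it. Appendix~\ref{app:upper} proves the upper bound and the completeness result. Two auxiliary lemmas, which use none of these results, are proved in Appendix~\ref{app:aux}.

\section{Details of the construction}\label{app:univ}

\subsection{The options constraint}

For a $3\times3$ matrix $G$, let $\Phi(G)=G_{12}G_{23}G_{31}-G_{21}G_{32}G_{13}$. This is the polynomial in Kolmogorov's criterion for reversibility. It is invariant under cyclic renaming of the options.

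\begin{lemma}[Option kernels]\label{lem:cubic}
$\Phi(G(\beta,p))=0$ for all $\beta$ and $p$. Conversely, let $G$ have unit row sums, positive off-diagonal entries and $\Phi(G)=0$. Then $G=G(\beta,p)$ for exactly one pair with $p\one=1$, namely
\[
p\propto(1,\ G_{32}/G_{31},\ G_{23}/G_{21}),\qquad\beta=(G_{12}/p_2,\ G_{21}/p_1,\ G_{31}/p_1)^\top.
\]
\end{lemma}

\begin{proof}
The off-diagonal entries of $G(\beta,p)$ are $\beta_ip_j$. This gives the first claim and forces the formulas. The formulas reproduce all off-diagonal entries except possibly $G_{13}$, which then follows from $\Phi(G)=0$. The row sums determine the diagonal.
\end{proof}

For a row vector $y\in\R^3$ with $y\one\neq-1$, define
\[
x=\sigma y+\zeta(y\one)\omega,\qquad\chi=(1+y\one)^{-1},\qquad M(y)=\chi(I+\one x).
\]
The map $y\mapsto x$ is a linear bijection with $x\one=y\one$. The matrices $M(y)$ are exactly the invertible matrices with unit row sums in which each column has two equal off-diagonal entries. Indeed, such a matrix has the form $\chi I+\one w$ with $\chi+w\one=1$, and its determinant is $\chi^2$.

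\begin{lemma}[Change of basis]\label{lem:basis}
Let $G\one=\one$, $\xi\one=0$ and $K=\sigma(G+\one\xi)+\zeta\one\omega$. Then
\[
M(y_u)^{-1}KM(y_v)=\sigma\frac{\chi_v}{\chi_u}(G+\one w)+\zeta\one\omega,\qquad w=\chi_u(y_v+\xi-x_uG).
\]
\end{lemma}

\begin{proof}
We have $1-\chi\,x\one=\chi$, and hence $M(y)^{-1}=\chi^{-1}(I-\chi\one x)$. As $K\one=\one$, the left side equals $(\chi_v/\chi_u)[K+\chi_u\one(x_v-x_uK)]$. After substituting $K$, the bracket becomes
\[
\sigma G+\chi_u\one(\sigma\xi+\zeta\omega+x_v-\sigma x_uG).
\]
Finally, $\zeta\omega+x_v=\sigma y_v+\zeta\omega/\chi_v$.
\end{proof}

\subsection{The equations imposed by the arcs}

Let $\gamma=49/544$, and define
\[
\delta_1(y)=y_2-y_3,\qquad\delta_2(y)=y_3-y_1,\qquad\delta_3(y)=y_1-y_2 .
\]
For $z\in\R^m$, attach a vector to each variable vertex $i$ and each equation vertex $e$ by
\begin{equation}\label{eq:y}
y_i(z)=\frac{2\gamma}{\sigma}z_i\,(1,3,2),\qquad y_e(z)=\gamma\,\big(2z_k,\ 4z_k,\ 2z_k+z_j-f_e(z)\big).
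\end{equation}
Here $j$ and $k$ are the indices in $f_e$. Note that $y_0(z)=0$.

Let $G_s$ and $D^*_{s,a}$ be the matrices of $\theta^*$. For $b\in\R^l$, the \emph{reference model} has the action matrices $D^*_{s,a}$ and the kernels
\[
K^b_s=\sigma(G_s+\one\xi_s)+\zeta\one\omega .
\]
We set $\xi_s=\frac{\gamma b_e}{2}(-1,0,1)$ on both arcs of the type 2 link into equation vertex $e$, and $\xi_s=0$ on all other arcs. For $\|b\|\leq4\eps$ and small $\eps$, these kernels are stochastic with entries at least $c$. They need not have the form (\ref{eq:K}). They are invertible, because they act as $\sigma G_s$ on rows with sum zero, so that
\[
\det K_s^b=\sigma^2\det G_s=\sigma^2\Big(1+\sum_i\frac{\beta_ip_i}{1-\beta_i}\Big)\prod_i(1-\beta_i)>0 .
\]

\begin{lemma}[Encoding]\label{lem:encode}
Let $M_v$ be invertible matrices with unit row sums, one for each vertex, with $M_0=I$. For an arc $s$ from $u$ to $v$, define $G'_s$ by $M_u^{-1}K^b_sM_v=\sigma G'_s+\zeta\one\omega$.
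\begin{enumerate}
\item All $\Phi(G'_s)$ vanish if and only if there is $z\in\R^m$ with $f(z)=b$ and $M_v=M(y_v(z))$ for all $v$.
\item Suppose $b=0$, $\|M_v-I\|\leq c$ for all $v$, and $|\Phi(G'_s)|\leq\eta\leq c$ for all $s$. Then there is $z$ with $f(z)=O(\eta)$ and $M_v=M(y_v(z))+O(\eta)$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We determine the condition imposed by each building block.

\emph{Frames.} For any matrix $H$, with indices taken modulo 3,
\[
\Phi(H+\one w)=\prod_j(H_{j-1,j}+w_j)-\prod_j(H_{j+1,j}+w_j).
\]
The cubic terms in $w$ cancel, and the quadratic part is
\begin{equation}\label{eq:quad}
\sum_j(H_{j-1,j}-H_{j+1,j})\,w_{j-1}w_{j+1}.
\end{equation}
On a frame arc into $v$, we have $G'_s=M_v/2+\one w(p)$, where $w(p)=pM_v/2+\zeta\omega(M_v-I)/\sigma$. This is an affine bijection from the plane $p\one=1$ to the plane $w\one=1/2$. The six values of $p$ are the vertices and edge midpoints of a triangle. A polynomial of degree at most two on the plane is determined by its values at these points. If the six constraints hold, (\ref{eq:quad}) therefore vanishes whenever $w\one=0$, with $H=M_v/2$. Taking $w_j=0$ and $w_{j-1}=-w_{j+1}=1$ shows that the off-diagonal entries of column $j$ agree. Hence $M_v=M(y_v)$ for some $y_v$.

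From now on Lemma~\ref{lem:basis} applies, so $\Phi(G'_s)=(\chi_v/\chi_u)^3\Phi(G_s+\one w)$. On frame arcs and home arcs, each column of $G_s+\one w$ has equal off-diagonal entries. These arcs impose no further condition.

\emph{Links.} Consider type 3, and let $g=(\alpha',-\alpha,0)^\top$. Both arcs satisfy $(\frac12-\beta_3)(1-p_3)=\frac18$. Expanding the products gives
\[
\Phi(G_s+\one w)=\tfrac18\,(p_3/2+w_3)\,(wg).
\]
For both arcs, $G_sg=g/2$, and the third column of $G_s$ is $(p_3/2)\one+(0,0,\frac58)^\top$. Inserting $w$ from Lemma~\ref{lem:basis},
\begin{equation}\label{eq:link}
\Phi(G_s+\one w)=\frac{\chi_u^2}{8}\Big(\frac{p_3}2+\big(y_v+\xi_s-\tfrac58x_u\big)_3\Big)\Big[\big(y_v+\xi_s-\tfrac12x_u\big)g\Big].
\end{equation}
The middle factors for the two arcs differ by $1/8$, and the last factors agree. So both constraints hold if and only if the last factor is zero. The other types follow by cyclic renaming.

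Thus a link from the hub with $\xi_s=0$ forces two coordinates of $y_v$ to be in the stated ratio. A $1:1$ link of type $a$ forces
\[
\delta_a(y_v)+\delta_a(\xi_s)=\tfrac12\delta_a(x_u)=\tfrac\sigma2\delta_a(y_u).
\]

\emph{Parabola arcs.} Here $w=y_v$. The link from the hub gives $w_2=2w_1$. With $a=68w_1$ and $a'=68w_3$,
\begin{align*}
68^3\,\Phi(G_s+\one w)&=(7+2a)(6+a')(21+a)-(14+a)(21+2a)(3+a')\\
&=147(a-a')+6a^2 .
\end{align*}
The constraint is therefore $\delta_2(y_v)=\frac{136}{49}\delta_3(y_v)^2=\delta_3(y_v)^2/(4\gamma)$.

\emph{Combining the conditions.} At variable vertex $i$, the two links from the hub say that $y_i$ is a multiple of $(1,3,2)$. This defines $z_i$ through (\ref{eq:y}). The three differences $\delta_a$ of $(1,3,2)$ are $1$, $1$ and $-2$. So at equation vertex $e$, the three common links say that
\[
(y_e)_2=2(y_e)_1,\qquad\delta_2(y_e)=\gamma(z_j-b_e),\qquad\delta_3(y_e)=-2\gamma z_k .
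\]
These conditions determine $y_e$. At an averaging vertex, the remaining condition is $\delta_1(y_e)=\gamma z_i$. Since $\delta_1+\delta_2+\delta_3=0$, it reads $z_j+z_i-2z_k=b_e$. At a squaring vertex, the parabola reads $z_j-b_e=z_k^2$. In both cases the conditions are equivalent to $f_e(z)=b_e$ and $y_e=y_e(z)$.

\medskip\noindent
2. We follow the same steps with errors. Interpolation at the six points is a fixed linear map, and $p\mapsto w(p)$ has a bounded inverse for $M_v$ near $I$. So the coefficients in (\ref{eq:quad}) are $O(\eta)$, and $M_v=M(y_v)+O(\eta)$ for some small $y_v$. Replacing each $M_v$ by $M(y_v)$ changes each $\Phi(G'_s)$ by $O(\eta)$. All $\chi_v$ are close to $1$. Subtracting the two instances of (\ref{eq:link}) shows that each link condition holds up to $O(\eta)$, and then so does each parabola condition. The last step of part 1 gives $z$ with $y_v=y_v(z)+O(\eta)$ and $f_e(z)=O(\eta)$. Each estimate involves only the hub, one vertex and at most three variables that feed it. The constants therefore do not depend on $f$.
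\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

Consider any model with positive stochastic kernels $K_s$, whether or not they have the form (\ref{eq:K}). Let $\nu_v$ be the stationary law of $O_t$, given that $S_t$ ends at $v$. Since the states evolve autonomously,
\begin{equation}\label{eq:nu}
\nu_v=\sum_u\sum_{s:u\to v}\Pr(S_t=s\mid S_t\text{ ends at }v)\,\nu_uK_s .
\end{equation}
On families of vectors with sum one, the right side is a contraction in the norm $\max_v\|\cdot\|_1$. So the solution is unique among such families. It is $C$-Lipschitz in the kernels when their entries are at least $c$. Given a walk $s_1,\dots,s_T$ that starts at $u$, the actions $a_1,\dots,a_T$ have probability
\begin{equation}\label{eq:word}
\nu_uA_{s_1,a_1}\cdots A_{s_T,a_T}\one .
\end{equation}

\paragraph{Definition of $\psi$.} For $\|z\|\leq\eps$, let $b=f(z)$ and $M_v=M(y_v(z))$. By Lemmas~\ref{lem:encode} and~\ref{lem:cubic}, each $M_u^{-1}K_s^bM_v$ is the kernel of a unique pair $(\beta,p)$, which is within $O(\eps)$ of the expert's pair. Let $\psi(z)$ consist of these pairs and the low level policy of $\theta^*$. For small $\eps$, it lies in $\Theta$.

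Each entry of $\psi$ is one of finitely many smooth functions of a bounded number of coordinates. This bounds the derivatives. A frame arc into variable $i$ has kernel $K_s^0M(y_i(z))$, from which $z_i$ is recovered by a Lipschitz map. Hence $\|\psi(z)-\psi(z')\|\geq c\|z-z'\|$. A nontrivial relabeling moves the table at the probe by $1/4$, so the same bound holds for $\dist$.

\paragraph{Part 1.} If $(\nu_v)$ solves (\ref{eq:nu}) for the reference model, then $(\nu_vM_v)$ solves it for $\psi(z)$. The matrix $D^*_{s,a}$ commutes with $M_v$ on every arc into $v$: it is scalar away from the probe, and $M_0=I$. So (\ref{eq:word}) telescopes, and $\psi(z)$ has the same law as the reference model with $b=f(z)$.

Now compare the reference models for $b$ and $b'$ with the options included in the data. Their initial option laws and their kernels have entries at least $c$, and differ by $O(\|b-b'\|)$. All other conditional laws agree. By the chain rule, the divergence is at most $CT\|b-b'\|^2$. Discarding the options does not increase it.

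\paragraph{Part 2.} Write $\circ$ for the probe. For any model, let $X_0$ have rows $\nu_0A_{\circ,a}$, and let $Y_0$ have columns $A_{\circ,a}\one$, for $a=1,2,3$. For $v\neq0$, fix a frame arc $i_v$ into $v$, let $h_v$ be the home arc, and set
\[
X_v=X_0K_{i_v},\qquad Y_v=K_{h_v}Y_0 .
\]
Note that $Y_v\one=\one$. For an arc $s$ from $u$ to $v$, consider the matrices
\begin{equation}\label{eq:obs}
X_vY_v\qquad\text{and}\qquad X_uA_{s,a}Y_v .
\end{equation}
By (\ref{eq:word}), their entries are conditional probabilities of actions along the walks $(\circ,i_v,h_v,\circ)$ and $(\circ,i_u,s,h_v,\circ)$, where $i_0$ and $h_0$ are omitted. They are therefore determined by the law of the demonstration.

Let $E=(I+\one\one^\top)/4$. In the reference model, $X^b_0=E\diag(\nu_0K^b_\circ)$ and $Y^b_0=K^b_\circ E$. So all $X_v^b$ and $Y_v^b$ have bounded inverses.

Let $\theta$ be a strictly positive policy with the same law as $\psi(z)$, and let $b=f(z)$. Since $X_v(\theta)Y_v(\theta)=X^b_vY^b_v$, we can define $M_v=Y^b_vY_v(\theta)^{-1}$. Then $M_v\one=\one$ and $X_v(\theta)=X_v^bM_v$. The second matrix in (\ref{eq:obs}) gives $A_{s,a}(\theta)=M_u^{-1}K_s^bD^*_{s,a}M_v$. Summing over $a$, and then cancelling the invertible kernel,
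\begin{equation}\label{eq:similar}
K_s(\theta)=M_u^{-1}K_s^bM_v,\qquad D_{s,a}(\theta)=M_v^{-1}D^*_{s,a}M_v .
\end{equation}
Away from the probe, this gives $D_{s,a}(\theta)=I/3$. At the probe, it shows that $M_0$ conjugates each coordinate projection to a diagonal matrix. As its row sums are one, $M_0$ is a permutation matrix. After relabeling $\theta$, we may assume $M_0=I$.

The kernels of $\theta$ have the form (\ref{eq:K}). By Lemmas~\ref{lem:cubic} and~\ref{lem:encode}, $M_v=M(y_v(z'))$ for some $z'\in\R^m$ with $f(z')=f(z)$. By hypothesis $z'=z$. So $\theta$ has the kernels of $\psi(z)$, and the uniqueness in Lemma~\ref{lem:cubic} gives $\theta=\psi(z)$.

\paragraph{Part 3.} Let $\eta$ be the largest difference between an entry of (\ref{eq:obs}) under $\theta$ and under $\theta^*$. We have $\eta\leq C\|\theta-\theta^*\|$.

Let $F$ count the occurrences in $T$ steps of a given event on at most five consecutive state-action pairs. Lemma~\ref{lem:conc} and the variational formula for the divergence give, for all real $\lambda$,
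\[
\lambda(\E_{\theta^*}F-\E_\theta F)\leq\KL(\bP^T_{\theta^*}\|\bP^T_\theta)+C\lambda^2T .
\]
Divide by $T$, let $T\to\infty$, and optimize $\lambda$. The two probabilities of the event then differ by at most $C\sqrt{R(\theta)}$. Each walk used in (\ref{eq:obs}) has probability at least $1/(64|\cS|^2)$, the same under all policies. Hence $\eta\leq C|\cS|^2\sqrt{R(\theta)}$.

Define $M_v=Y_v^0Y_v(\theta)^{-1}=I+O(\|\theta-\theta^*\|)$. All matrices inverted in Part 2 now have bounded inverses, so (\ref{eq:similar}) holds with $b=0$ up to errors $O(\eta)$. In particular, $M_0D_{\circ,a}(\theta)-D^*_{\circ,a}M_0=O(\eta)$. For $j\neq a$, the $(a,j)$ entry of this matrix is $(M_0)_{aj}$ times a number close to $-1/4$. So $M_0=I+O(\eta)$, and we may replace $M_0$ by $I$.

Part 2 of Lemma~\ref{lem:encode} gives $z$ with $f(z)=O(\eta)$ and $M_v=M(y_v(z))+O(\eta)$. Here $\|z\|\leq\eps$ if $\theta$ is close enough to $\theta^*$. The kernels and low level policies of $\theta$ and $\psi(z)$ therefore differ by $O(\eta)$. The formulas in Lemma~\ref{lem:cubic} are Lipschitz near $G_s$, so $\theta=\psi(z)+O(\eta)$. \qed

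\section{Details of the lower bounds}\label{app:lower}

\subsection{The population update near the true parameter}

In this appendix, $\Lambda$ denotes a quantity of the form $|\cS|^C$. Let $V$ be the linear span of $\Theta-\theta^*$, with the inner product $\langle\cdot,\cdot\rangle_*$. The description of the Jacobian below is the missing information principle of \cite{dlr}.

\begin{lemma}[Local form of EM]\label{lem:em}
In every environment of Section~\ref{sec:construction}:
\begin{enumerate}
\item $\|\bar M(\theta)-\theta\|_*\leq\Lambda\sqrt{R(\theta)}$ for all $\theta\in\Theta$. In particular, $\bar M(\theta^*)=\theta^*$.
\item On the ball of radius $1/\Lambda$ around $\theta^*$, the map $\bar M$ is smooth, with first and second derivatives bounded by $\Lambda$. Its Jacobian $J$ at $\theta^*$ is self-adjoint on $V$, with spectrum in $[0,1]$, and
\[
\langle(I-J)h,h'\rangle_*=\nabla^2R(\theta^*)[h,h'] .
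\]
\item For every $h\in V$, there is $v\in\R^m$ with
\[
\|h-\psi'(0)v\|_*+\|f'(0)v\|\leq\Lambda\,\langle(I-J)h,h\rangle_*^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:smooth} and its notation throughout.

1. The function $\bar Q(\cdot|\theta)$ is $c|\cS|^{-2}$-strongly concave. By the optimality of $\bar M(\theta)$ and (\ref{eq:ascent}),
\[
c|\cS|^{-2}\|\bar M(\theta)-\theta\|_2^2\leq\bar Q(\bar M(\theta)|\theta)-\bar Q(\theta|\theta)\leq R(\theta)-R(\bar M(\theta))\leq R(\theta).
\]

2. Without the constraints $\theta'_i\geq\rho$, the maximizer of $\bar Q(\cdot|\theta)$ has entries $n_i(\theta)/\sum_jn_j(\theta)$. The sum runs over the entries $j$ of the distribution that contains $i$. The first two derivatives of this expression are bounded by $\Lambda$. It equals $\theta^*$ at $\theta^*$, since $\bar M(\theta^*)=\theta^*$ is a relative interior point of $\Theta$. So it lies in $\Theta$, and equals $\bar M$, on a ball of radius $1/\Lambda$.

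On this ball, for $h'\in V$,
\[
\sum_i\frac{n_i(\theta)h'_i}{\bar M(\theta)_i}=0,\qquad\sum_i\frac{n_i(\theta)h'_i}{\theta_i}=-\nabla R(\theta)\cdot h' .
\]
Differentiating both identities at $\theta^*$ in the direction $h$ and subtracting gives the formula for $J$. By (\ref{eq:ascent}),
\[
0\leq R(\theta^*+h)\leq\bar Q(\theta^*|\theta^*)-\bar Q(\theta^*+h|\theta^*)=\tfrac12\|h\|_*^2+o(\|h\|_*^2).
\]
Hence the spectrum lies in $[0,1]$.

3. Apply part 3 of Theorem~\ref{thm:univ} to $\theta^*+\tau h$, and let $z_\tau$ be the resulting point. Since $c\|z_\tau\|\leq\|\psi(z_\tau)-\theta^*\|$, the ratio $z_\tau/\tau$ stays bounded as $\tau\to0$. Take $v$ to be a limit point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

Use the first system of Section~\ref{sec:examples}, and let $\varphi(\tau)=\psi(z(\tau))$. By Theorem~\ref{thm:univ}, every $\varphi(\tau)$ is identifiable, and
\begin{equation}\label{eq:curve}
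\dist(\varphi(\tau),\theta^*)\geq c|\tau|,\qquad\KL(\bP^T_{\theta^*}\|\bP^T_{\varphi(\tau)})\leq CT\tau^{2d}.
\end{equation}

\noindent
1. A test with both error probabilities at most $1/4$ requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$. Taking $\tau=C\Delta$ in (\ref{eq:curve}) gives the bound on $T^*$.

For the second claim, take $\tau=cT^{-1/(2d)}$, so that the divergence is below $1/2$. Suppose an estimator were within a third of $\dist(\varphi(\tau),\theta^*)$ of the truth, with probability at least $3/4$ under both experts. It would yield such a test, a contradiction.

\medskip\noindent
2. By (\ref{eq:curve}), $\nabla^2R(\theta^*)[e,e]=0$, so $Je=e$. Let $h\perp e$, and take $v$ from part 3 of Lemma~\ref{lem:em}. By (\ref{eq:kernel}),
\[
\|h\|_*\leq\|h-v_1\varphi'(0)\|_*\leq\Lambda\langle(I-J)h,h\rangle_*^{1/2}.
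\]
After enlarging $\Lambda$, it follows that $\|Jh\|_*\leq(1-1/\Lambda)\|h\|_*$ for all $h\perp e$.

We have $\|\varphi'(0)\|_*\geq c/|\cS|$ and $\|\varphi''\|_*\leq C$. So near $\theta^*$ the curve can be reparameterized as $\Gamma(x)$, $|x|\leq1/\Lambda$, with
\[
\langle\Gamma(x)-\theta^*,e\rangle_*=x,\qquad\|\Gamma'(x)\|_*\leq2,\qquad\|\bar M(\Gamma(x))-\Gamma(x)\|_*\leq(\Lambda|x|)^d .
\]
The last bound uses (\ref{eq:curve}) and part 1 of Lemma~\ref{lem:em}. Now fix one value of $\Lambda$ for which all these bounds and Lemma~\ref{lem:em} hold. Assume $r\leq(10\Lambda)^{-4}$, and let $\vartheta=(2\Lambda r)^d\leq r^{d/2}$.

Write $\theta^{(j)}=\Gamma(x_j)+h_j$ with $h_j\perp e$. Initially $|x_0|\leq r$ and $\|h_0\|_*\leq3r$. Let $N\leq r^{-d/4}$, and suppose inductively that $|x_j|\leq2r$ and $\|h_j\|_*\leq3r$ for all $j<N$. The segment from $\Gamma(x_j)$ to $\theta^{(j)}$ is then within $7r$ of $\theta^*$, so
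\[
\theta^{(j+1)}=\Gamma(x_j)+Jh_j+E_j,\qquad\|E_j\|_*\leq7\Lambda r\|h_j\|_*+\vartheta .
\]
Since $Jh_j\perp e$, we obtain $|x_{j+1}-x_j|\leq\|E_j\|_*$ and
\[
\|h_{j+1}\|_*\leq\|Jh_j\|_*+3\|E_j\|_*\leq\Big(1-\frac1{2\Lambda}\Big)\|h_j\|_*+3\vartheta .
\]
Hence $\|h_N\|_*\leq3r$ and $\sum_{j<N}\|h_j\|_*\leq6\Lambda(r+N\vartheta)$. As $d\geq9$, we have $N\vartheta\leq r^2$. Therefore
\[
|x_N-x_0|\leq42\Lambda^2r(r+N\vartheta)+N\vartheta\leq85\Lambda^2r^2\leq r^{3/2}.
\]
This closes the induction and proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:warm}}

Use the second system of Section~\ref{sec:examples}, and let $\theta'=\psi(z^\circ)$. By Theorem~\ref{thm:univ}, both $\theta^*$ and $\theta'$ are identifiable. Their distance is at least $\Delta_0=c2^{-L}$, and their divergence is at most $CT2^{-L2^{n+1}}$. Part 2 follows from Pinsker's inequality as above.

For part 1, (\ref{eq:injective}) and Lemma~\ref{lem:em} show that $J$ has norm at most $1-1/\Lambda$. Fix $\Lambda$ so that Lemma~\ref{lem:em} holds as well. On the ball of radius $r=1/(2\Lambda^2)$, the derivative of $\bar M$ has norm at most $\kappa_*=1-1/(2\Lambda)$. This proves the contraction.

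By Lemma~\ref{lem:smooth}, the stated sample size gives $|n_{i,T}(\theta)-n_i(\theta)|\leq\Delta|\cS|^{-C'}$ for all $i$ and $\theta\in\Theta$, with probability at least $1-q$. Here $C'$ can be any prescribed constant, provided $C$ is large enough. Recall that $n_i\geq c/|\cS|^2$. For large $C'$ and $\theta$ in the ball, the normalized finite sample counts are thus within $(1-\kappa_*)\Delta$ of $\bar M(\theta)$. They lie in the ball, hence in $\Theta$, so they are the unique EM update. Consequently
\[
\|\theta^{(N+1)}-\theta^*\|_*\leq\kappa_*\|\theta^{(N)}-\theta^*\|_*+(1-\kappa_*)\Delta .
\]
Induction, as in \cite{balakrishnan,zp}, completes the proof. \qed

\section{Details of the upper bound and of completeness}\label{app:upper}

\subsection{A description of bounded degree}

Consider any ergodic environment. For a nonempty word $w$ of state-action pairs, let $\bP_\theta(w)$ be the probability that the demonstration begins with $w$. With $\lambda=1/(2|\cS||\cA|)$, define
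\[
\|F\|_\lambda^2=\sum_w\lambda^{|w|}F(w)^2,\qquad g(\theta)=\|\bP_\theta-\bP_{\theta^*}\|_\lambda^2 .
\]
Then $g(\theta)=0$ exactly when the two laws agree. We express $g$ with polynomials of bounded degree in a number of variables that is linear in $|\cS|$.

For strictly positive $\theta$, let $\bar\nu_s(\theta)$ be the row of stationary probabilities of $(O_0,S_1)=(\cdot,s)$. These rows are the unique solution of
\begin{equation}\label{eq:stat}
\bar\nu_{s'}=\sum_{s,a}P(s'|s,a)\,\bar\nu_sA_{s,a}(\theta),\qquad\sum_s\bar\nu_s\one=1 .
\end{equation}
Let $\tilde A_{s,a}$ be block diagonal with blocks $A_{s,a}(\theta)$ and $A_{s,a}(\theta^*)$, and let $\tilde\nu_s=(\bar\nu_s(\theta),-\bar\nu_s(\theta^*))$. Consider the equations
\begin{equation}\label{eq:gram}
W_s=\lambda\sum_a\tilde A_{s,a}\Big(\one\one^\top+\sum_{s'}P(s'|s,a)^2W_{s'}\Big)\tilde A_{s,a}^\top
\end{equation}
for $2|\cO|\times2|\cO|$ matrices $W_s$. The $\tilde A_{s,a}$ are nonnegative, and their sum over $a$ is stochastic. So the right side is a $\lambda$-contraction in $\|\cdot\|$, and the solution is unique. Iterating (\ref{eq:gram}) produces one term for each word, and shows that
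\begin{equation}\label{eq:g}
g(\theta)=\sum_s\tilde\nu_sW_s\tilde\nu_s^\top .
\end{equation}
Treat $\theta$, $\bar\nu(\theta)$, $\bar\nu(\theta^*)$ and $W$ as variables. Their number is $N\leq C|\cS||\cO|(|\cO|+|\cA|)$. Equations (\ref{eq:stat})--(\ref{eq:g}) have degree at most $8$.

\subsection{Proof of Theorem~\ref{thm:upper}}

All constants in this proof are absolute. We use the following result.

\begin{lemma}[\cite{jpt}, Theorem 1 restated]\label{lem:jpt}
Let a subset of $\R^N$, $N\geq2$, be defined by $k$ polynomial equations and non-strict inequalities, and let $g$ be a polynomial. Suppose all these polynomials have integer coefficients of absolute value at most $H$, and degrees at most an even number $d$. Then the minimum of $g$ on a compact connected component of the set is either zero or has absolute value at least
\[
\big(2^{4-N/2}\max\{H,2N+2k\}\,d^N\big)^{-N2^Nd^N}.
\]
\end{lemma}

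We may assume that $1/\Delta$ is an integer. Impose (\ref{eq:stat}) for both policies, (\ref{eq:gram}), and $\theta\in\Theta$. Also require that $\theta$ have squared Euclidean distance at least $\Delta^2$ from each relabeling of $\theta^*$. The resulting set is compact, since the other variables are continuous functions of $\theta$. It has at most $CN+|\cO|!\leq2^{CN}$ constraints. After clearing denominators, the coefficients are at most $(BN/\Delta)^C$. By identifiability, (\ref{eq:g}) is positive on this set. Lemma~\ref{lem:jpt} with $d=8$ therefore gives
\[
g(\theta)\geq g_0:=(B/\Delta)^{-2^{CN}}\qquad\text{for all }\theta\in\Theta\text{ with }\dist(\theta,\theta^*)\geq\Delta .
\]

For $|w|\leq T/2$, let $\hat F(w)$ be the fraction of the first $\lfloor T/2\rfloor$ positions at which $w$ begins. Set $\hat F(w)=0$ for longer words. Under any $\theta\in\Theta$, the chain $(O_{t-1},S_t)$ is primitive and has at most $N$ states. Its nonzero transition probabilities are at least $\rho^3/B\geq B^{-4}$. By Wielandt's bound, all its $N^2$-step transition probabilities are positive, hence at least $B^{-4N^2}$. Two events separated by $j$ steps thus have covariance at most $(1-B^{-4N^2})^{\lfloor j/N^2\rfloor}$ in absolute value. It follows that
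\[
\E_\theta\big(\hat F(w)-\bP_\theta(w)\big)^2\leq C\big(|w|+N^2B^{4N^2}\big)/T .
\]
This bound is trivial for $|w|>T/2$. There are $(2\lambda)^{-j}$ words of length $j$, so summing gives $\E_\theta\|\hat F-\bP_\theta\|_\lambda^2\leq CN^2B^{4N^2}/T$.

For the stated $T$, Markov's inequality gives $\|\hat F-\bP_\theta\|_\lambda<\sqrt{g_0}/2$ with probability at least $3/4$ under $\theta$. The required test accepts when $\|\hat F-\bP_{\theta^*}\|_\lambda<\sqrt{g_0}/2$. For the estimator, let $\hat\theta$ minimize $\|\hat F-\bP_\theta\|_\lambda$ over $\Theta$. Whenever the test accepts, the triangle inequality gives $g(\hat\theta)<g_0$, and hence $\dist(\hat\theta,\theta^*)<\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

The expert is not identifiable exactly when some strictly positive $\theta$, different from its six relabelings, has $g(\theta)=0$. By (\ref{eq:stat})--(\ref{eq:g}), this is an existential sentence of polynomial size. So the problem is in $\forall\R$.

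For hardness, we use the following theorem of \cite{aam}. It is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

Given such a system, introduce a variable $h$, and replace the equations by $x=h$, $x+y=z$ and $xy=h^2$. For each original variable $x$, add a variable $s_x$ and the equation $(2x-h)(2h-x)=s_x^2$. The new system is homogeneous. If $h=0$, the added equations force all variables to vanish. If $h=1$, they are solvable exactly when every $x$ lies in $[1/2,2]$. So the new system has a nonzero real root if and only if the original one is solvable.

Next, we evaluate its polynomials with elementary equations, each of which determines one new variable. The equation $z_j+z_i-2z_k=0$ can define a half-sum $z_k$. With $i=0$ it defines a double $z_j=2z_k$, and with $k=0$ it defines a negative $z_j=-z_i$. Squares are available directly, and products follow from $2z_iz_j=(z_i+z_j)^2-z_i^2-z_j^2$. An output $z_j$ is set to zero by $z_j+z_0-2z_0=0$. This gives an elementary system $f$ of polynomial size. Its zeros are exactly the roots of the homogeneous system, extended by a continuous map that fixes the origin.

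Build the environment and expert of Section~\ref{sec:construction} from $f$. If the only root is zero, $\theta^*$ is identifiable by part 2 of Theorem~\ref{thm:univ}. Otherwise, scaling a root gives $z\neq0$ with $\|z\|\leq\eps$ and $f(z)=0$. By part 1, $\psi(z)$ has the same law as $\theta^*$, while $\dist(\psi(z),\theta^*)>0$. \qed

\section{Proofs of auxiliary lemmas}\label{app:aux}

Both lemmas concern the environments of Section~\ref{sec:construction}. They adapt standard arguments on concentration \cite{marton} and analyticity \cite{han}. We give proofs because we need constants that do not depend on $|\cS|$.

\subsection{Concentration}

\begin{lemma}[Concentration]\label{lem:conc}
Let $F:(\cS\times\cA)^T\to\R$ change by at most $1$ when one pair is changed. Then for all $\theta\in\Theta$ and $\lambda\in\R$,
\[
\log\E_\theta\exp\big(\lambda(F-\E_\theta F)\big)\leq C\lambda^2T .
\]
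\end{lemma}

\begin{proof}
From any point, the chain $(S_t,O_t,A_t)$ moves to $(\circ,1,1)$ in two steps with probability at least $10^{-3}/4$. Two copies can therefore be coupled so that they differ at $O(1)$ times in expectation. Hence the Doob martingale of $F$ with respect to this chain has increments $O(1)$. The Azuma-Hoeffding bound gives the claim.
\end{proof}

\subsection{Smoothness of the likelihood}

We now treat all table entries as free variables, so that
\[
A_{s,a}(\theta)_{oo'}=\Big[\pi_b(1|s,o)\pi_{hi}(o'|s)+\pi_b(0|s,o)\big(\sigma I_{oo'}+\zeta/3\big)\Big]\pi_{lo}(a|s,o').
\]
For data drawn from $\bP_{\theta^*}$, let $\ell_T(\theta)=T^{-1}\log(\mu A_{s_1,a_1}(\theta)\cdots A_{s_T,a_T}(\theta)\one)$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $U$ be the set of real vectors within a sufficiently small constant distance of $\Theta$. There is a function $\ell$ on $U$ such that:
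\begin{enumerate}
\item $|\E\ell_T-\ell|\leq C/T$ on $U$, and $R(\theta)=\ell(\theta^*)-\ell(\theta)$ on $\Theta$.
\item All partial derivatives of $\ell_T$ and $\ell$ of order at most three are bounded by $C$ on $U$.
\item Let $\eta,q\in(0,1/2)$ and $T\geq(|\cS|/\eta)^C\log(1/q)$. With probability at least $1-q$, $|n_{i,T}(\theta)-\theta_i\partial_i\ell(\theta)|\leq\eta$ for all $i$, $\mu$ and $\theta\in\Theta$. In particular, $n_i=\theta_i\partial_i\ell$.
\item For $\theta,\theta'\in\Theta$, we have $n_i(\theta)\geq c/|\cS|^2$, $\sum_in_i(\theta)\leq3$, and
\begin{equation}\label{eq:ascent}
\ell(\theta')-\ell(\theta)\geq\bar Q(\theta'|\theta)-\bar Q(\theta|\theta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. On $U$, the entries of all $A_{s,a}$ lie in $[c,C]$. So $T\ell_T$ changes by $O(1)$ if we change one state-action pair or the prior $\mu$. For the same reason, the log-likelihood of a concatenation differs by $O(1)$ from the sum of the log-likelihoods of its two parts. By stationarity, $a_T=T\,\E\ell_T$ satisfies $|a_{T+T'}-a_T-a_{T'}|\leq C$. Hence $a_T/T$ is within $C/T$ of a limit $\ell$. The formula for $R$ follows because the factors $P(s_{t+1}|s_t,a_t)$ cancel in the likelihood ratio, and the priors contribute $O(1)$.

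\medskip\noindent
2. On $\Theta$, the entries of $A_{s,a}$ lie in $[c_0,1]$, where $c_0=10^{-3}$. Let $\mathcal C$ be the set of nonzero complex multiples of rows $v\in\mathbb C^3$ with
\[
|\arg v_j|\leq\pi/8\ \text{ for all }j,\qquad\min_j|v_j|\geq(c_0/4)\max_j|v_j|>0 .
\]
Take $v\in\mathcal C$, rotated so that its largest and smallest arguments are opposite, and let $A$ be real with entries in $[c_0,1]$. Then $\tan\arg(vA)_k$ is an average of the numbers $\tan\arg v_j$. The weights are proportional to $A_{jk}\operatorname{Re}v_j$, so each is at least $c$. One of the averaged numbers is nonpositive and one is nonnegative. Hence
\[
|\arg(vA)_k|\leq\pi/8-c,\qquad(c_0/2)\|v\|_1\leq|(vA)_k|\leq\|v\|_1 .
\]
Both conditions defining $\mathcal C$ thus hold for $vA$ with a constant margin. They persist under a complex perturbation of $A$ of small constant size. The ratio $vA\one/v\one$ then has modulus in $[c,C]$ and argument in $[-\pi/4,\pi/4]$. The first vector $\mu A$ also lies in $\mathcal C$, and $\mu A\one$ obeys the same bounds.

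Writing $T\ell_T$ as a sum of principal logarithms of such ratios, we see that $\ell_T$ is holomorphic and bounded by $C$ on a complex neighborhood of $\Theta$ of constant radius. By part 1 and Vitali's theorem, so is $\ell$. Cauchy's estimates bound the derivatives on a smaller neighborhood.

\medskip\noindent
3. Let $\eta_1$ be small. For fixed $\theta\in U$ and $\mu$, Lemma~\ref{lem:conc} gives
\[
\Pr\big(|\ell_T-\E\ell_T|>\eta_1^2\big)\leq2\exp(-cT\eta_1^4).
\]
A net of $U$ with mesh $\eta_1^2/|\cS|$ has logarithmic size $O(|\cS|\log(|\cS|/\eta_1))$. By a union bound and parts 1 and 2, $\sup_{U,\mu}|\ell_T-\ell|\leq C\eta_1^2$ with probability at least $1-q$, once $T\geq(|\cS|/\eta_1)^C\log(1/q)$. Difference quotients with step $\eta_1$ then give $|\partial_i\ell_T-\partial_i\ell|\leq C\eta_1$ on $\Theta$.

The likelihood is a sum over latent paths of monomials in $\theta$. So $T\theta_i\partial_i\ell_T$ is the posterior expected number of uses of entry $i$, and it differs from $Tn_{i,T}$ by at most $1$. Take $\eta_1=c\eta$.

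\medskip\noindent
4. Let $t\geq2$. The entries of the row $\mu A_{s_1,a_1}\cdots A_{s_{t-1},a_{t-1}}$ have bounded ratios, and so do the entries of the column $A_{s_{t+1},a_{t+1}}\cdots A_{s_T,a_T}\one$. Each choice of $(O_{t-1},O_t)$ with a termination therefore has posterior probability at least $c$. So does each choice of $O_{t-1}=O_t$ without a termination. Hence every table entry attached to $(s_t,a_t)$ is used at time $t$ with posterior probability at least $c$.

Every arc can be reached from the probe in at most two steps, so every state-action pair has stationary probability at least $c/|\cS|^2$. This gives the lower bound on $n_i$. Each step uses at most three entries, which gives the bound on the sum. Finally, Jensen's inequality for the posterior gives
\[
\ell_T(\theta')-\ell_T(\theta)\geq\sum_i\theta_i\,\partial_i\ell_T(\theta)\log(\theta'_i/\theta_i).
\]
Letting $T\to\infty$ proves (\ref{eq:ascent}).
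\end{proof}

\end{document}
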